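# The Cost of Codimension in Regression Discontinuity Designs Under Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression discontinuity design (RDD) under interference, an indirect effect of codimension $s$ is identified where $s$ neighbors have scores at the cutoff. With a fixed number of neighbors, it is estimated at the rate $n^{-2/(4+s)}$. We determine how far this rate can be improved when neighborhoods grow. We assume i.i.d. scores, outcome regressions with two bounded derivatives that share the symmetries of the exposure mapping, and error covariances at most proportional to the fraction of shared neighbors. For fixed $s$, the best minimax rate over all networks, monotone exposure mappings and contrasts of codimension $s$ is $n^{-(2s+1)/(5s+2)}$. This is faster than the standard RDD rate $n^{-2/5}$. For $\log n\le s\le n^{2/5-b}$ with $b>0$, the best rate is $s(n\log n)^{-2/5}$, with or without monotonicity. A symmetrized kernel estimator attains both rates on regular networks with small overlaps, for contrasts near the expected number of treated neighbors. With disjoint clusters and cluster-level shocks, no contrast of fixed codimension beats the standard rate.

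**Keywords:** Causal inference, regression discontinuity, interference, networks, minimax rates, codimension.

## 1 Introduction

A regression discontinuity design (RDD) compares units whose scores fall just above and just below an eligibility cutoff. Under interference, outcomes also depend on the eligibility of neighbors, so the cutoff generates discontinuities in spillover exposure as well. Dal Torrione, Arduini and Forastiere (2024), henceforth DAF, show that the effect of changing the exposure is identified on a boundary in the space of own and neighbors' scores. Its *codimension* $s$ is the number of neighbors who must cross the cutoff to produce the change.

Their local linear estimator converges at the rate $n^{-2/(4+s)}$. This suggests that indirect effects are never easier to estimate than direct effects, whose rate is $n^{-2/5}$. It also suggests that contrasts involving more than about $\log n$ neighbors are out of reach. Their analysis, however, holds the number of neighbors $k$ fixed.

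This paper shows that both suggestions fail when $k$ may grow, and finds the limits that replace them. We work with i.i.d. scores, smooth outcome regressions that share the symmetries of the exposure mapping, and error covariances controlled by neighborhood overlap. With two derivatives, our results are the following.

1. For fixed $s$, the best rate over all networks, monotone exposure mappings and contrasts is $n^{-(2s+1)/(5s+2)}$. It is faster than $n^{-2/5}$ for every $s$.
2. For $\log n\le s\le n^{2/5-b}$, the best rate over all networks, exposure mappings and contrasts is $s(n\log n)^{-2/5}$. Codimension leaves the exponent and becomes a linear factor.
3. Some designs allow uniformly consistent estimation whenever $s=o(n^{2/5})$. None does unless $s=o((n\log n)^{2/5})$.

The lower bounds hold for every estimator, even with independent Gaussian errors. The upper bounds are attained on regular networks with limited overlap between neighborhoods. They concern the effect of $s$ additional treated neighbors, starting from a typical number.

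Two opposing forces determine the first rate. Each unit has $\binom ks$ groups of neighbors that could lie near the cutoff, so large neighborhoods place more units near the boundary. But the estimand averages over about $k$ scores with an unknown distribution, which costs $\sqrt{k/n}$. The second rate needs a further idea. A product of $s$ bias-reducing kernels has absolute mass exponential in $s$, and we show that averaging over groups of neighbors cancels this growth.

The closest optimality result is that of Chen and Gao (2025). With $\beta$ derivatives, independent observations and fixed dimension, they prove that $n^{-\beta/(2\beta+s)}$ is the minimax rate for integrals over submanifolds of codimension $s$, extending Stone (1980). Cattaneo, Titiunik and Yu (2025) study boundary averages in bivariate designs. Graham, Niu and Powell (2020) and Ding (2026) allow observations to share covariates, but each outcome involves a fixed number of agents. Tahmasebi and Jegelka (2023) show that, in fixed dimension, invariance under a finite group multiplies the effective sample size. Our gain has the same origin, but the dimension grows and all observations are built from the same $n$ scores.

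Minimax theory under interference has recently been developed for experiments (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026), where no localization at a cutoff is needed. The order $\sqrt{k/n}$ appears for indirect effects in experiments in Li and Wager (2022). Our estimator is a symmetrized partial mean (Newey, 1994). For $s=1$ it is related to the stacking approach of Borusyak and Kolerman-Shemer (2024).

Section 2 gives a motivating example and Section 3 the framework. Section 4 presents the lower bounds, Section 5 the estimator, and Section 6 the best attainable rates. Section 7 concludes. Proofs are in the Supplementary Material.

## 2 Motivating Example

DAF study PROGRESA, a cash transfer assigned by a poverty index. They compare children whose peers are all eligible with children who have no eligible peers. For this contrast $s=k$, so each additional peer slows convergence.

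A researcher could instead ask about the effect of three more eligible peers out of $k$, or about crossing a threshold share of eligible peers. The codimension is then three or one, whatever the value of $k$. We ask how much larger peer groups can help with such contrasts, and how large a change in exposure can be studied at all.

## 3 Framework

### 3.1 Interference

There are $n$ units on a fixed undirected network. Unit $i$ has neighbors $\mathcal S_i$, a score $X_i\in[-1,1]$ and treatment $D_i=\mathbb 1(X_i\ge0)$. A score is *on side* $a\in\{0,1\}$ if it yields treatment $a$. Write $\tilde{\mathcal S}_i=\mathcal S_i\cup\{i\}$, and define the overlap $o_{il}=|\tilde{\mathcal S}_i\cap\tilde{\mathcal S}_l|$.

We consider the stratum of units with exactly $k$ neighbors. Their exposure is $G_i=g(\mathbf D_{\mathcal S_i})$ for a known mapping $g$ on $\{0,1\}^k$, and we observe $Y_i=Y_i(D_i,G_i)$. The mapping may be vector-valued. It is *monotone* if each component is nondecreasing in each treatment. The number of treated neighbors, their fraction, and the one-treated and majority mappings are monotone.

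### 3.2 Effective Treatment Boundaries and Causal Estimands

Fix an own treatment $d$ and distinct exposure values $g_0,g_1$. The codimension $s$ is the smallest Hamming distance between $g^{-1}(g_0)$ and $g^{-1}(g_1)$.

Let the scores be i.i.d. with density $f$, and let $p_1=p=\mathbb P(X_i\ge0)$ and $p_0=1-p$. The density-weighted surface measure of DAF, normalized to a probability $\nu$, can be described as follows.

- Draw a pair $(\mathbf d,\mathbf d')\in g^{-1}(g_0)\times g^{-1}(g_1)$ at distance $s$, with probability proportional to $\prod_{j:d_j=d_j'}p_{d_j}$.
- Set to zero the $s$ scores at which the two vectors differ.
- Draw the remaining *free* scores independently from $f$, conditioned on side $d_j$ for neighbor $j$ and on side $d$ for the unit itself.

Write $Y_i(d,g_a)=m_a(X_i,\mathbf X_{\mathcal S_i})+\epsilon_{ia}$. The stratum-specific boundary indirect effect is
$$\tau=\theta_1-\theta_0,\qquad \theta_a=\int m_a\,d\nu .$$

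### 3.3 Data Generating Process

Fix an integer $\beta\ge1$ and constants $p\in(0,1)$, $\sigma>0$ and $L$. The local linear rate of DAF corresponds to $\beta=2$.

**Assumption 1 (Scores).** The scores are i.i.d. with an unknown continuous density $f$ on $[-1,1]$, where $1/L\le f\le L$ and $\int_0^1f=p$.

**Assumption 2 (Outcome regressions).** The functions $m_0,m_1$ and their partial derivatives up to order $\beta$ are continuous and bounded in absolute value by $L$. Both functions are invariant under every permutation of the neighbors that leaves $g$ invariant.

**Assumption 3 (Errors).** For units $i,l$ in the stratum and $a\in\{0,1\}$,
$$\mathbb E[\epsilon_{ia}\mid\mathbf X]=0,\qquad \big|\mathbb E[\epsilon_{ia}\epsilon_{la}\mid\mathbf X]\big|\le\sigma^2\,\frac{o_{il}}{k+1}.$$

Assumption 2 imposes neither additivity nor a low-dimensional summary of the neighbors' scores. Assumption 3 covers independent errors and arbitrary correlation within clusters. DAF also allow dependent scores. Our lower bounds apply to such larger models, but our upper bounds use independence.

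We take $L$ large enough that some smooth density $f_0$ satisfies Assumption 1, lies between $2/L$ and $L/2$, and is constant on $[-1/4,1/4]$.

A *design* consists of a network, a nonempty degree stratum, an exposure mapping and a contrast $(d,g_0,g_1)$. Its minimax risk is
$$R=\inf_{\hat\tau}\ \sup\ \big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2},$$
where the supremum is over Assumptions 1–3. The estimator may use the network and all scores and outcomes.

Positive constants $c,C,C_0,k_0$ depend only on $(\beta,L,p,\sigma)$, and $c,C$ may change between occurrences. Subscripts, as in $c_s$ or $\asymp_s$, indicate further dependence.

## 4 Lower Bounds

**Theorem 1 (Lower bounds).** *Let $n\ge3$. The following hold for every design, even if the errors are known to be i.i.d. $\mathcal N(0,\sigma^2)$.*

*(i) For any exposure mapping,*
$$R\ge c\,\frac{k+1-s}{\sqrt{(k+1)\,n}}.$$

*(ii) If the exposure mapping is monotone,*
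$$R\ge c\,\min\Big\{(nk^{s-1/2})^{-\beta/(2\beta+s)},\ k^{-\beta}\Big\}.$$

*(iii) If $s\ge\log n$, then for any exposure mapping,*
$$R\ge c\,\min\Big\{1,\ s\Big(\frac{s^2}{k\log n}\Big)^{\beta}\Big\}.$$

*Proof.* See Supplementary Material S.2.

Part (i) is the cost of not knowing $f$. It is of order $\sqrt{k/n}$ when $s$ is fixed or $s\le k/2$.

Part (ii) reflects a limit on the size of a monotone boundary. For $h\le1/k$, a unit with exposure $g_1$ lies within $h$ of it with probability at most $Ck^{s-1/2}h^s$. With fixed $k$ and $\beta=2$, the bound shows that no choice of network improves the rate of DAF.

Part (iii) uses a different obstruction. On the boundary, $s$ scores accumulate at the cutoff. In a window of width $h$, this accumulation exceeds anything seen in the sample once $s\gg\sqrt{kh\log n}$. A regression function can respond to it without affecting any observed outcome. In particular, the all-versus-none effect cannot be estimated with uniform consistency when $k\ge\log n$.

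## 5 Estimation

We call a design a *central count design* if it has the following properties.

- The network is $k$-regular with $k\ge k_0$, for a sufficiently large constant $k_0$.
- The exposure is a nondecreasing function of the number of treated neighbors.
- The largest count with exposure $g_0$ is $t$ and the smallest count with exposure $g_1$ is $t+s$, where $|t-kp|\le\sqrt k$ and $1\le s\le\sqrt k$.

The leading case compares $t$ with $t+s$ treated neighbors.

### 5.1 Symmetrized Kernel Estimator

Fix a bandwidth $h\in(0,1]$. Let $W_1=[0,h]$, $W_0=[-h,0)$, $\mathbf r(u)=(1,u,\dots,u^{\beta-1})^\top$ and $\mathbf e_1=(1,0,\dots,0)^\top$. On each side, form the weight function of a univariate local polynomial regression:
$$\hat\Gamma_a=\frac1{nh}\sum_{j:X_j\in W_a}\mathbf r\Big(\frac{|X_j|}h\Big)\mathbf r\Big(\frac{|X_j|}h\Big)^{\!\top},\qquad \hat\kappa_a(x)=\frac{\mathbb 1(x\in W_a)}h\,\mathbf e_1^\top\hat\Gamma_a^{-1}\mathbf r\Big(\frac{|x|}h\Big).$$
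Let $J_{ia}=\mathbb 1(D_i=d,\ \sum_{j\in\mathcal S_i}D_j=t+as)$, and define
$$\hat w_{ia}=J_{ia}\sum_{F\subseteq\mathcal S_i,\ |F|=s}\ \prod_{j\in F}\hat\kappa_a(X_j),\qquad \hat\theta_a=\frac{\sum_i\hat w_{ia}Y_i}{\sum_i\hat w_{ia}}.$$
We truncate $\hat\theta_a$ to $[-L,L]$ and set it to zero if it is undefined. The estimator is $\hat\tau=\hat\theta_1-\hat\theta_0$.

The sum over $F$ is the coefficient of $z^s$ in $\prod_{j\in\mathcal S_i}(1+z\hat\kappa_a(X_j))$. It can therefore be computed in $O(ks)$ operations per unit.

### 5.2 Asymptotic Theory

The network enters the risk bound through
$$\Delta=\max_{i\ne l}o_{il},\qquad \Omega=\sqrt k+\Delta\sqrt{\frac k{k+2-\Delta}}.$$

**Theorem 2 (Risk bound).** *Suppose Assumptions 1–3 hold in a central count design, and let $s^2/n\le h\le1$. Then*
$$\mathbb E(\hat\tau-\tau)^2\le C\Big\{\Lambda^2\Big(s^2h^{2\beta}+\frac kn\Big)+\frac\Omega n\Big(1+\frac{Cs}{kh}\Big)^{s}+e^{-cnh/s^2}\Big\},$$
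*where, for a constant $C_0\ge1$, $\Lambda=1$ if $kh\ge C_0s$ and $\Lambda=C_0^s$ otherwise.*

*Proof.* See Supplementary Material S.3.

The constants do not depend on $k$ or $s$. When $kh\ge C_0s$, a typical unit has more neighbors in the window than the $s$ it needs. Positive and negative kernel products then cancel, and the smoothing bias is of order at most $sh^\beta$.

**Corollary 1 (Minimax rates under small overlap).** *Consider a central count design with $n$ sufficiently large.*

*(i) If $s$ is fixed and $\Delta\le\sqrt k$, then*
$$R\asymp_s(nk^{s-1/2})^{-\beta/(2\beta+s)}+\sqrt{k/n}.$$

*(ii) If $s\ge\log n$ and $\Delta\le kn^{-b}$ for a fixed $b>0$, then*
$$R\asymp_b\min\Big\{1,\ s\Big(\frac{s^2}{k\log n}\Big)^\beta\Big\}+\sqrt{k/n}.$$

*In both cases $\hat\tau$ attains the rate with a suitable bandwidth.*

*Proof.* See Supplementary Material S.4.

## 6 Best Attainable Rates

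### 6.1 General Networks

Let $R^*(n,s)$ be the smallest minimax risk among all designs with $n$ units and codimension $s$. Let $R^*_{\rm mon}(n,s)$ be the smallest among those with a monotone exposure mapping.

**Theorem 3 (The cost of codimension).** *Under Assumptions 1–3, the following hold for sufficiently large $n$.*

*(i) For fixed $s\ge1$,*
$$R^*_{\rm mon}(n,s)\asymp_s n^{-\gamma},\qquad\gamma=\frac{\beta(2s+1)}{2(2\beta s+\beta+s)}>\frac\beta{2\beta+1}.$$

*(ii) For fixed $b>0$, uniformly over $\log n\le s\le n^{\beta/(2\beta+1)-b}$,*
$$R^*(n,s)\asymp_b R^*_{\rm mon}(n,s)\asymp_b s\,(n\log n)^{-\beta/(2\beta+1)}.$$

*(iii) For all $1\le s<n$, $R^*_{\rm mon}(n,s)\le Cs\,n^{-\beta/(2\beta+1)}$. For all $\log n\le s<n$,*
$$R^*(n,s)\ge c\min\{1,\ s(n\log n)^{-\beta/(2\beta+1)}\}.$$

*Proof.* See Supplementary Material S.4.

For $\beta=2$, the rate in (i) is attained at degree $k\asymp n^{s/(5s+2)}$. The rate in (ii) is attained at $k\asymp s^2n^{1/5}(\log n)^{-4/5}$.

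The linear dependence on $s$ does not come from adding up $s$ effects of codimension one. Those effects are averages over different boundaries, and in general they do not sum to $\tau$.

**Remark.** Boundary direct effects do not share the gain in (i). Perturb the treated regression by $ch^\beta\varphi(x_i/h)$, where $\varphi$ is a smooth bump with $\varphi(0)=1$. This shifts the direct effect by $ch^\beta$. With independent Gaussian errors, the Kullback–Leibler divergence is at most $Cc^2nh^{2\beta+1}$. The classical bound $n^{-\beta/(2\beta+1)}$ therefore holds on every network.

### 6.2 Partial Interference

**Theorem 4 (Clusters).** *Let the network consist of disjoint complete clusters of size $k+1$. Under Assumptions 1–3, which allow cluster-level shocks, the following hold for fixed $s$ and sufficiently large $n$.*

*(i) For every exposure mapping and contrast of codimension $s$, $R\ge c_s\,n^{-\beta/(2\beta+1)}$.*

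*(ii) In a central count design whose exposure is the number of treated neighbors,*
$$R\asymp_s\min\Big\{1,\ (nk^{s-3/2})^{-\beta/(2\beta+s)}+\sqrt{k^{3/2}/n}\Big\}.$$

*Proof.* See Supplementary Material S.5.

In case (ii), larger clusters slow convergence when $s=1$. When $s\ge2$, they help until the rate reaches $n^{-2\beta/(4\beta+3)}$. Table 1 compares the three settings.

| $s$ | Fixed degree | Best cluster size | Best network |
|---|---|---|---|
| 1 | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-3/7}$ |
| 2 | $n^{-1/3}$ | $n^{-4/11}$ | $n^{-5/12}$ |
| 3 | $n^{-2/7}$ | $n^{-4/11}$ | $n^{-7/17}$ |
| 4 | $n^{-1/4}$ | $n^{-4/11}$ | $n^{-9/22}$ |

*Table 1: Minimax rates for the effect of $s$ additional treated neighbors in central count designs, with $\beta=2$.*

## 7 Conclusions

With independent scores and exchangeable neighbors, growing neighborhoods can remove the curse of codimension for contrasts near the typical exposure. We found the best possible rate up to constants for fixed codimension under monotone mappings, and for $\log n\le s\le n^{\beta/(2\beta+1)-b}$ under arbitrary mappings.

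Our bounds do not match when $s$ diverges more slowly than $\log n$. They also leave a factor $(\log n)^{\beta/(2\beta+1)}$ in the largest estimable codimension. The upper bounds require regular networks, independent scores and known smoothness. Extensions to homophily in the scores, and confidence intervals at the new rates, remain open.

---

# Supplementary Material

## S.1 Appendix Roadmap

Section S.2 proves Theorem 1 and Section S.3 proves Theorem 2. Section S.4 constructs the networks and proves Corollary 1 and Theorem 3. Section S.5 proves Theorem 4. Put $p_*=\min(p,1-p)$. We use three standard facts.

**Two-point bound** (Tsybakov, 2009, Chapter 2). If two admissible data distributions are within total variation $1/2$ and their estimands differ by $\delta$, then $R\ge\delta/4$. A Kullback–Leibler (KL) divergence of at most $1/2$ suffices.

**Binomial probabilities.** By Stirling's formula, $\mathbb P(\mathrm{Bin}(N,p)=x)\le C(N+1)^{-1/2}$ for all $N$ and $x$. For large $N$ and integers $x$ with $|x-Np|\le3\sqrt N$, this probability is at least $cN^{-1/2}$.

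**Hoeffding decomposition** (Efron and Stein, 1981). A square-integrable function $V$ of independent scores can be written as $\sum_TV_T$, where $V_T$ depends only on $\mathbf X_T$ and $\mathbb E[V\mid\mathbf X_H]=\sum_{T\subseteq H}V_T$. Components indexed by different sets are orthogonal, even when they come from different functions.

## S.2 Lower Bounds — Theorem 1

Throughout this section the errors are i.i.d. $\mathcal N(0,\sigma^2)$. Every potential outcome has mean zero, except for $Y_i(d,g_1)$ in the stratum.

**Lemma S.1.** *Let $\mathcal A\subset\mathbb R^N$ be closed and nonempty, and let $0<h\le1$. There is a smooth $\psi:\mathbb R^N\to[0,1]$ that equals one on $\mathcal A$ and vanishes at sup-norm distance greater than $h$ from $\mathcal A$. It is invariant under the coordinate permutations that preserve $\mathcal A$. Its partial derivatives up to order $\beta$ are bounded by $Ch^{-\beta}$, uniformly in $N$.*

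*Proof.* Let $K$ be a smooth probability density supported on $[-1/2,1/2]$. Convolve the indicator of the closed sup-norm $h/2$-neighborhood of $\mathcal A$ with $\prod_jh^{-1}K(x_j/h)$. The support and invariance properties are immediate. Moreover, $|\partial^\alpha\psi|\le h^{-|\alpha|}\prod_j\|K^{(\alpha_j)}\|_1$, and at most $\beta$ of these factors differ from one. ∎

### Proof of part (i)

Let $\varphi$ be smooth, even and not identically zero, with $|\varphi|\le1$ and support in $\{0<|x|<1/4\}$. Choose it antisymmetric about $1/8$ on $[0,1/4]$. Under $f_0$, the variable $\varphi(X)$ is then symmetric about zero conditionally on either side.

Put $u=(k+1)^{-1/2}$ and $\lambda=1/(2\sqrt n)$. Compare the densities $f_0$ and $f_\lambda=f_0(1+\lambda\varphi)$, using in both cases
$$m_1=c\sin\Big(u\sum_{j\in\tilde{\mathcal S}_i}\varphi(x_j)\Big).$$
Both models are admissible for small $c$. The outcomes have the same conditional law given the scores, so the KL divergence is at most $n\lambda^2=1/4$.

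Under $f_0$, symmetry gives $\tau=0$. Under $f_\lambda$,
$$\mathbb E_\lambda[e^{\mathrm iu\varphi(X)}\mid D=a]=x_a+\mathrm i\lambda y_a,$$
where
$$x_a=\mathbb E_0[\cos(u\varphi)\mid D=a]\in[1-u^2/2,\,1],\qquad y_a=\mathbb E_0[\varphi\sin(u\varphi)\mid D=a]\in[cu,\,u].$$

Each boundary piece has $k+1-s$ independent free scores, and $\varphi(0)=0$. The product of the corresponding factors has modulus at least $(1-u^2/2)^{k+1}\ge1/2$. Its argument lies between $c\lambda u(k+1-s)$ and $2\lambda u(k+1)\le1$. Taking imaginary parts gives $\tau\ge c\lambda u(k+1-s)$, and the two-point bound applies. ∎

### Proof of part (ii)

Take $f=f_0$ and $h\le1/k$. Let $\mathcal A\subset\mathbb R^k$ be the union of the closed orthants with exposure $g_0$, and take $\psi$ from Lemma S.1. Then $\psi=1$ on the boundary. We claim that
$$\mathbb P\big(G_i=g_1,\ \psi(\mathbf X_{\mathcal S_i})>0\big)\le Ck^{s-1/2}h^s.\tag{S.1}$$

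Threshold a component of $g$ in which $g_0$ and $g_1$ differ. This gives a nondecreasing $\phi:\{0,1\}^k\to\{0,1\}$ that separates $g^{-1}(g_0)$ from $g^{-1}(g_1)$. Let $\iota_j$ be the probability that $j$ is pivotal, meaning that flipping $D_j$ changes $\phi$. Monotonicity gives $\operatorname{Cov}(\phi,D_j)=p(1-p)\iota_j$. Cauchy–Schwarz then yields the classical bound $\sum_j\iota_j\le C\sqrt k$ (see O'Donnell, 2014).

On the event in (S.1), exposure $g_0$ can be reached by flipping the treatments in a set $F$ of neighbors whose scores all lie in $[-h,h]$. Necessarily $r=|F|\ge s$. Flipping them one at a time shows that some $j\in F$ is pivotal at a configuration that agrees with the observed treatments outside $F$.

For fixed $F$ and $j$, this last event depends only on treatments outside $F$. Its probability is at most $p_*^{1-r}\iota_j$, because each configuration on $F\setminus\{j\}$ has probability at least $p_*^{r-1}$. By independence and a union bound, the probability in (S.1) is at most
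$$\sum_{r\ge s}\binom{k-1}{r-1}(2Lh)^rp_*^{1-r}\sum_j\iota_j\le C\sqrt k\,h\,(kh)^{s-1}\sum_{r\ge1}\frac{C^{r-1}}{(r-1)!},$$
where we used $kh\le1$. This proves (S.1).

Now compare $m_1=0$ with $m_1=ch^\beta\psi$. The estimands differ by $ch^\beta$, and the KL divergence is at most $Cc^2nk^{s-1/2}h^{2\beta+s}$. Take $h=\min\{(nk^{s-1/2})^{-1/(2\beta+s)},1/k\}$ and $c$ small. ∎

### Proof of part (iii)

Take $f=f_0$. Let $\varphi$ now be smooth, even and supported on $[-1,1]$, with $|\varphi|\le1$, $\varphi(0)=1$ and $\int_0^1\varphi=0$. For a small $c_1\le1/4$, define
$$h=c_1\min\Big\{1,\frac{s^2}{k\log n}\Big\},\qquad T(\mathbf x)=\sum_{j=1}^k\varphi(x_j/h).$$
Conditionally on either side, $\varphi(X/h)$ has mean zero and variance at most $Ch$.

Put $\lambda=12(\log n)/s\le12$. Since $e^y\le1+y+Cy^2$ for $|y|\le12$,
$$\mathbb P\big(T(\mathbf X_{\mathcal S_i})\ge s/4\big)\le\exp(-\lambda s/4+Ckh\lambda^2)\le n^{-2}$$
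for small $c_1$. On every boundary piece, by contrast, $T$ has mean $s$ and variance at most $Ckh\le s^2/8$. Chebyshev's inequality gives $\nu(T\ge s/2)\ge1/2$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1/4]$ and to one on $[1/2,\infty)$. Every term in a partial derivative of $\chi(T/s)$ contains a factor $1/s$. Its derivatives of orders $1,\dots,\beta$ are therefore bounded by $Ch^{-\beta}/s$. Hence $m_1=\delta\chi(T/s)$ is admissible for $\delta=c\min\{1,sh^\beta\}$, and it has $\tau\ge\delta/2$.

With probability at least $1-1/n$, this function vanishes at every unit of the stratum. The data distribution is thus within total variation $1/n$ of the one with $m_1=0$. The two-point bound completes the proof. ∎

## S.3 Estimation — Theorem 2

### S.3.1 Notation

It suffices to bound the risk of $\hat\theta_a$ for fixed $a$. We drop this index from $m,\theta,W,J_i,\epsilon_i,\hat\kappa,\hat w_i$ and $\hat\Gamma$. When $J_i=1$, unit $i$ has $M$ neighbors on side $a$, where $M=t+s$ if $a=1$ and $M=k-t$ if $a=0$. In both cases $M\ge p_*k-2\sqrt k$.

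The matrix $\Gamma=\mathbb E\hat\Gamma$ has eigenvalues in $[c,C]$. To handle its estimation, we study a family of deterministic kernels. Let $\eta\in\mathbb C^\beta$ have first coordinate zero and sup-norm $\|\eta\|\le1/s$, and put
$$\kappa(x)=\kappa_\eta(x)=h^{-1}\mathbb 1(x\in W)\,(\mathbf e_1+\eta)^\top\Gamma^{-1}\mathbf r(|x|/h).$$
Then $\mathbb E[\kappa(X)\mathbf r(|X|/h)]=\mathbf e_1+\eta$. In particular $\mathbb E\kappa=1$, and
$$|\kappa|\le C/h,\qquad\mathbb E|\kappa|\le C,\qquad\mathbb E|\kappa|^2\le C/h,\qquad\mathbb E|\kappa_\eta-\kappa_0|\le C/s.$$
If $\phi$ is a univariate function with derivatives up to order $\beta$ bounded by $L$, Taylor's theorem gives
$$|\mathbb E[\kappa(X)\phi(X)]-\phi(0)|\le C(h^\beta+h\|\eta\|).\tag{S.2}$$

Let $q=\mathbb P(\mathrm{Bin}(k-s,p)=t)\ge ck^{-1/2}$. For $F\subseteq\mathcal S_i$ with $|F|=s$, define
$$w_{iF}=\frac{\mathbb 1(D_i=d,\ \sum_{j\in\mathcal S_i\setminus F}D_j=t)}{p_d\,q}\prod_{j\in F}\kappa(X_j),\qquad w_i=\binom ks^{-1}\sum_Fw_{iF}.$$
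These weights have mean one. The indicator equals $J_i$ whenever the product is nonzero. All bounds below are uniform in $\eta$.

### S.3.2 Symmetrized Products

Let $Z_1,Z_2,\dots$ be i.i.d. from $f$ conditioned on side $a$. Put $\xi_l=p_a\kappa(Z_l)$, so that $\mathbb E\xi_l=1$.

**Lemma S.2.** *Let $p_*k/2\le N\le k$ and $0\le j\le s$. Let $P_j$ be the average of $\prod_{l\in F}\xi_l$ over all $j$-subsets $F$ of $\{1,\dots,N\}$. Then*
$$\mathbb E|P_j|\le C\Lambda,\qquad\mathbb E|P_j|^2\le Q:=\Big(1+\frac{Cs}{kh}\Big)^s.$$
*Consequently, every bounded symmetric function $\Phi$ satisfies*
$$\big|\mathbb E[\xi_1\cdots\xi_j\,\Phi(Z_1,\dots,Z_N)]\big|\le C\Lambda\sup|\Phi|.\tag{S.3}$$

The first bound uses the saddle-point method. Han and Niles-Weed (2024) apply this method to elementary symmetric polynomials in a different statistical problem.

*Proof.* Assume $j\ge1$, and let $v=\mathbb E|\xi_1|^2\in[1,C/h]$. For independent uniform $j$-subsets $F,F'$,
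$$\mathbb E|P_j|^2=\mathbb E\,v^{|F\cap F'|}=\mathbb E\sum_{T\subseteq F\cap F'}(v-1)^{|T|}\le(1+jv/N)^j,$$
because $\mathbb P(T\subseteq F')\le(j/N)^{|T|}$. This proves the second bound.

We always have $\mathbb E|P_j|\le(\mathbb E|\xi_1|)^j\le C_0^s$ for large $C_0$. It remains to treat the case $kh\ge C_0s$. Put $\rho=j/N$ and $\xi^0=p_a\kappa_0(Z_1)$, which is real. For large $C_0$ we have $\rho|\xi^0|\le1/2$ and $\rho\,\mathbb E(\xi^0)^2\le1/4$.

For real $y$ with $|y|\le1/2$, we have $|1+ye^{\mathrm i\vartheta}|\le1+y\cos\vartheta+y^2\sin^2\vartheta$. Thus, for $|\vartheta|\le\pi$,
$$\mathbb E|1+\rho e^{\mathrm i\vartheta}\xi_1|\le1+\rho\Big(\cos\vartheta+\frac{\sin^2\vartheta}4+\frac Cs\Big)\le\exp\Big\{\rho\Big(1-\frac{\vartheta^2}{\pi^2}+\frac Cs\Big)\Big\}.$$

The variable $\binom NjP_j$ is the coefficient of $z^j$ in $\prod_{l\le N}(1+z\xi_l)$. Cauchy's formula on $|z|=\rho$, independence and Stirling's formula give
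$$\binom Nj\mathbb E|P_j|\le C\rho^{-j}e^j\int_{-\pi}^{\pi}e^{-j\vartheta^2/\pi^2}d\vartheta\le\frac C{\sqrt j}\Big(\frac{eN}j\Big)^j\le C\frac{N^j}{j!}.$$
Since $j\le N/2$ and $j^2\le k\le2N/p_*$, we have $N^j/j!\le C\binom Nj$. This proves the first bound. Finally, symmetry gives $\mathbb E[\xi_1\cdots\xi_j\Phi]=\mathbb E[P_j\Phi]$, which proves (S.3). ∎

The weight $w_i$ is a constant multiple of $J_iP_s$, with $P_s$ formed from the $M$ neighbors on side $a$. Comparing means shows that the constant is $1/\mathbb P(J_i=1)\le C\sqrt k$. Therefore
$$\mathbb E\big[|w_i|\,\big|\,X_i\big]\le C\Lambda,\qquad\mathbb E|w_i|^2\le C\sqrt k\,Q.\tag{S.4}$$

### S.3.3 Bias

Let $\mu(z_1,\dots,z_s)$ be the mean of $m$ under $\nu$ after the $s$ zero scores are replaced by $z_1,\dots,z_s$. By symmetry, every boundary piece gives the same symmetric function, and $\mu(0)=\theta$. Define
$$\Theta_j=\mathbb E[\xi_1\cdots\xi_j\,\mu(Z_1,\dots,Z_j,0,\dots,0)],\qquad A(x)=\mathbb E[\xi_1\cdots\xi_{s-1}\,\mu(Z_1,\dots,Z_{s-1},x)].$$
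Then $\Theta_0=\theta$ and $\Theta_s=\mathbb E[w_i\,m(X_i,\mathbf X_{\mathcal S_i})]$.

**Lemma S.3.** *For $j\le s$ and $x\in W$,*
$$|\Theta_j-\theta|\le C\Lambda s(h^\beta+h\|\eta\|),\qquad|A(x)-\theta|\le C\Lambda(h+sh^\beta).$$

*Proof.* Fix $j<s$. In $\Theta_{j+1}-\Theta_j$, write $\mu$ as an expectation of $m$ and integrate first over $Z_{j+1}$. The result is $\mathbb E[\xi_1\cdots\xi_j\Phi]$, where
$$\Phi=\int\kappa(z)\,m(\dots,z,\dots)f(z)\,dz-m(\dots,0,\dots).$$
By (S.2), $|\Phi|\le C(h^\beta+h\|\eta\|)$.

Given the remaining scores, $\Phi$ is jointly symmetric in $Z_1,\dots,Z_j$ and the $M-s$ free neighbor scores on side $a$. These are between $p_*k/2$ and $k$ i.i.d. variables. Hence (S.3) gives $|\Theta_{j+1}-\Theta_j|\le C\Lambda(h^\beta+h\|\eta\|)$. Summing proves the first claim.

The same argument with $\Phi=m(\dots,x,\dots)-m(\dots,0,\dots)$ gives $|A(x)-\Theta_{s-1}|\le C\Lambda h$. The second claim follows because $s\|\eta\|\le1$. ∎

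### S.3.4 Variance

Define
$$\mathcal Z(\eta)=\frac1n\sum_iw_iY_i-\Theta_s-\theta s\Big(\frac1n\sum_j\kappa(X_j)-1\Big),\qquad\mathcal B=\Lambda^2\Big(s^2h^{2\beta}+\frac kn\Big)+\frac{\Omega Q}n.$$

**Lemma S.4.** $\ \mathbb E|\mathcal Z(\eta)|^2\le C\mathcal B$.

*Proof.* Put $U_i=w_i\,m(X_i,\mathbf X_{\mathcal S_i})$, so that $w_iY_i=U_i+w_i\epsilon_i$. Let $U_{i,T}$, for $T\subseteq\tilde{\mathcal S}_i$, be the Hoeffding components of $U_i$. The component with $T=\varnothing$ is $\Theta_s$. We bound the three remaining parts of $\mathcal Z$ separately.

**First-order terms.** By (S.4), $U_{i,\{i\}}=u_0(X_i)$ with $|u_0|\le C\Lambda$. For $j\in\mathcal S_i$, separating the sets $F$ that contain $j$ gives
$$\mathbb E[U_i\mid X_j=x]=\frac sk\,\kappa(x)A(x)+\Big(1-\frac sk\Big)B(x),$$
where $B(x)=\mathbb E[w_{iF}\,m\mid X_j=x]$ for any $F\not\ni j$.

Every unit is a neighbor of exactly $k$ units. The first-order components, together with the last term of $\mathcal Z$, therefore form the centered average of the $n$ i.i.d. variables
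$$u_0(X_j)+s\,\kappa(X_j)\{A(X_j)-\theta\}+(k-s)B(X_j).\tag{S.5}$$

We claim that $\operatorname{Var}B(X_j)\le C\Lambda^2/k$. Fix $F$ and a set $H\subseteq\mathcal S_i\setminus F$ with $|H|=\lfloor p_*k/4\rfloor$. Let $E$ be the event that $D_i=d$, all of $F$ is on side $a$, and $\mathcal S_i\setminus F$ contains $t$ treated units. Then
$$w_{iF}=\frac{\mathbb 1_E}{p_d\,p_a^s\,q}\prod_{j\in F}p_a\kappa(X_j),\qquad \mathbb P(E\mid\mathbf X_H)\le Cp_d\,p_a^s\,k^{-1/2}.$$

On $E$, condition further on all treatments, on $X_i$, and on the neighbor scores on side $1-a$. At least $M-|H|\ge p_*k/2$ i.i.d. scores on side $a$ remain. They include those in $F$, and $m$ is symmetric in them. Thus (S.3) gives $|\mathbb E[w_{iF}m\mid\mathbf X_H]|\le C\Lambda$. This conditional expectation has $|H|$ orthogonal first-order components, each with variance $\operatorname{Var}B(X_j)$. The claim follows.

By Lemma S.3, the average of (S.5) has variance at most
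$$\frac{C\Lambda^2}n\Big\{1+\frac{s^2}h(h^2+s^2h^{2\beta})+k\Big\}\le C\Lambda^2\Big(\frac kn+s^2h^{2\beta}\Big),$$
where we used $s^2h\le k$ and $s^2\le nh$.

**Higher-order terms.** Let $k_*=\min\{k,\max(\Delta,\lceil k/2\rceil)\}$ and $Q'=Q\sqrt{k/(k+2-\Delta)}$. Note that $k-k_*+1\ge(k+2-\Delta)/2$.

Let $V_i$ denote either $U_i$ or $|w_i|$. It vanishes unless $J_i=1$. For $H\subseteq\mathcal S_i$ with $|H|=k_*$, conditional Cauchy–Schwarz and (S.4) give
$$\mathbb E\big|\mathbb E[V_i\mid X_i,\mathbf X_H]\big|^2\le\sup\mathbb P(J_i=1\mid X_i,\mathbf X_H)\ \mathbb E|V_i|^2\le CQ'.$$

We now count components, as in Dembo, Kagan and Shepp (2001). By symmetry, $\mathbb E|V_{i,T}|^2$ depends only on $|T\cap\mathcal S_i|$ and on whether $i\in T$. For $l\ne i$, the set $\mathcal S_i\cap\tilde{\mathcal S}_l$ has $r\le\min(o_{il},k_*)$ elements, and $\binom rj\le(r/k_*)^j\binom{k_*}j$ for all $j$. Hence
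$$\sum_{\substack{T\subseteq\tilde{\mathcal S}_i\cap\tilde{\mathcal S}_l\\|T\cap\mathcal S_i|\ge j}}\mathbb E|V_{i,T}|^2\le C\Big(\frac{o_{il}}k\Big)^jQ',\qquad j=1,2.\tag{S.6}$$

Put $U_i'=\sum_{|T|\ge2}U_{i,T}$. Only sets $T\subseteq\tilde{\mathcal S}_i\cap\tilde{\mathcal S}_l$ contribute to the covariance of $U_i'$ and $U_l'$. If $i\ne l$ are not adjacent, these sets contain neither $i$ nor $l$, so (S.6) bounds the absolute covariance by $C(o_{il}/k)^2Q'$. For each of the $k$ units $l$ adjacent to $i$, the bound is $C(o_{il}/k)Q'$.

Regularity gives $\sum_{l\ne i}o_{il}=k(k+1)$. Using $o_{il}\le\Delta$, and (S.4) for the diagonal terms,
$$\mathbb E\Big|\frac1n\sum_iU_i'\Big|^2\le\frac Cn\big(\sqrt k\,Q+\Delta Q'\big)=\frac{C\Omega Q}n.$$

**Errors.** Take $V_i=|w_i|$. By (S.4), its components with $T\subseteq\{i\}$ have total second moment at most $C\Lambda^2$. Cauchy–Schwarz and (S.6) then give $\mathbb E|w_iw_l|\le C\Lambda^2+C(o_{il}/k)Q'$ for $l\ne i$. By Assumption 3,
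$$\mathbb E\Big|\frac1n\sum_iw_i\epsilon_i\Big|^2\le\frac{\sigma^2}{n^2}\sum_{i,l}\frac{o_{il}}{k+1}\,\mathbb E|w_iw_l|\le\frac Cn\big(\sqrt k\,Q+\Lambda^2k+\Delta Q'\big).$$
Adding the three bounds proves the lemma. ∎

### S.3.5 Proof of Theorem 2

**Uniformity in the kernel.** The variable $\mathcal Z(\eta)$ is a polynomial in the $\beta-1$ free complex coordinates of $\eta$. By the mean value property, $|\mathcal Z(\eta)|^2$ is at most the average of $|\mathcal Z|^2$ over the polydisc of radius $1/(2s)$ centered at $\eta$. If $\|\eta\|\le1/(2s)$, this polydisc lies in $\{\|\eta\|\le1/s\}$ and occupies a fraction $4^{1-\beta}$ of its volume. Lemma S.4 and Fubini's theorem give
$$\mathbb E\sup_{\|\eta\|\le1/(2s)}|\mathcal Z(\eta)|^2\le C\mathcal B.\tag{S.7}$$

**The estimated kernel.** The entries of $\hat\Gamma$ are averages of i.i.d. variables bounded by $1/h$, with variances at most $C/h$. Hence $\mathbb E\|\hat\Gamma-\Gamma\|^2\le C/(nh)$. For a small constant $c_2$, Bernstein's inequality shows that the event $\mathcal E=\{\|\hat\Gamma-\Gamma\|\le c_2/s\}$ fails with probability at most $Ce^{-cnh/s^2}$.

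On $\mathcal E$, write $\Gamma\hat\Gamma^{-1}\mathbf e_1=\hat\alpha(\mathbf e_1+\hat\eta)$, where $\hat\eta$ has first coordinate zero. Then $\hat\kappa=\hat\alpha\,\kappa_{\hat\eta}$ and
$$|\hat\alpha-1|+\|\hat\eta\|\le C\|\hat\Gamma-\Gamma\|\le\frac1{4s}.$$
At $\eta=\hat\eta$, the weights $w_i$ are a common nonzero multiple of the $\hat w_i$, so they define the same ratio. By construction $n^{-1}\sum_j\hat\kappa(X_j)=1$. Therefore
$$\Pi:=1+s\Big(\frac1n\sum_j\kappa_{\hat\eta}(X_j)-1\Big)=1+s\Big(\frac1{\hat\alpha}-1\Big)\ge\frac12.$$

**Conclusion.** At $\eta=\hat\eta$,
$$\frac1n\sum_iw_iY_i=\theta\Pi+\zeta,\qquad\zeta=\mathcal Z(\hat\eta)+\Theta_s(\hat\eta)-\theta.$$
Lemma S.3 and (S.7) give $\mathbb E[\zeta^2\mathbb 1_{\mathcal E}]\le C\mathcal B$, because $s^2h^2\,\mathbb E\|\hat\Gamma-\Gamma\|^2\le Ck/n$. The same argument with $Y_i\equiv1$ gives $n^{-1}\sum_iw_i=\Pi+\zeta'$, with $\mathbb E[\zeta'^2\mathbb 1_{\mathcal E}]\le C\mathcal B$.

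If $|\zeta'|\le1/4$, the ratio differs from $\theta$ by at most $4(|\zeta|+L|\zeta'|)$, and truncation can only reduce this error. Otherwise, truncation bounds the error by $2L\le8L|\zeta'|$. Outside $\mathcal E$ the error is at most $2L$. Hence $\mathbb E(\hat\theta_a-\theta)^2\le C\mathcal B+Ce^{-cnh/s^2}$. ∎

## S.4 Rates — Corollary 1 and Theorem 3

### Proof of Corollary 1

(i) Here $\Omega\asymp\sqrt k$. Take $h=(nk^{s-1/2})^{-1/(2\beta+s)}$. Since $k\le n$, the product $nh$ is at least a positive power of $n$, so the exponential term in Theorem 2 is $O(1/n)$. Also $\Lambda\le C_s$ and
$$\frac{\Omega Q}n\le C_s\frac{\sqrt k}n\{1+(kh)^{-s}\}=C_s\Big(\frac{\sqrt k}n+h^{2\beta}\Big).$$
This proves the upper bound.

Theorem 1(i) gives $R\ge c\sqrt{k/n}$. If $h\le1/k$, Theorem 1(ii) gives $R\ge ch^\beta$. If $h>1/k$, then $h^{2\beta}\le\sqrt k/n$, and the first bound suffices.

(ii) Since $\Delta\ge\max(1,k^2/n)$, we have $n^b\le k\le n^{1-b}$. Thus $\Omega\le Ckn^{-b/2}$ for large $n$. Take $h=C_1s^2/(k\log n)$, with $C_1\ge C_0$ sufficiently large depending on $b$. For large $n$,
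$$h\le1,\qquad kh\ge C_0s,\qquad Q\le e^{Cs^2/(kh)}\le n^{b/2},\qquad\frac{nh}{s^2}\ge\frac{n^b}{\log n}.$$
Theorem 2 bounds the mean squared error by $C(s^2h^{2\beta}+k/n)$, and truncation bounds it by a constant. Parts (i) and (iii) of Theorem 1 give the matching lower bound. ∎

### Networks with small overlaps

**Lemma S.5.** *For large $n$ and $(\log n)^2\le K\le n$, there is a regular network on $n$ units with degree $k\in[K/2,2K]$ and $\Delta\le C(K^2/n+\log n)$.*

*Proof.* Include each integer in $[1,n/2)$ in a set $\mathcal J$, independently with probability $K/n$. Join $i,l\in\mathbb Z_n$ when $i-l\in\pm\mathcal J$. The degree is $2|\mathcal J|$, which lies in $[K/2,2K]$ with probability tending to one.

For $x=i-l\ne0$, the overlap $o_{il}$ counts the $u\in\mathbb Z_n$ such that both $u$ and $u+x$ lie in $\{0\}\cup\pm\mathcal J$. Discard the at most four values with $u=0$, $u+x=0$ or $2u+x=0$. Each remaining indicator is either zero or the product of two distinct inclusion variables.

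Each inclusion variable occurs in at most four products. The products can therefore be split into seven classes, with independence within each class. A class sum exceeds $y$ with probability at most $\exp\{(e-1)K^2/n-y\}$. Take $y=2K^2/n+3\log n$ and apply a union bound over the classes and over $x$. ∎

Below, we equip these networks with the number-of-treated mapping and $t=\lfloor kp\rfloor$.

### Proof of Theorem 3

(i) Put $K=n^{s/(2\beta s+\beta+s)}$. Direct calculation gives
$$\sqrt{K/n}=(nK^{s-1/2})^{-\beta/(2\beta+s)}=n^{-\gamma}\le K^{-\beta}.$$
If $k\le K$, Theorem 1(ii) gives $R\ge cn^{-\gamma}$. If $k>K$, Theorem 1(i) gives $R\ge c_sn^{-\gamma}$, since $k+1-s\ge(k+1)/(s+1)$.

For the upper bound, note that $K\le n^{1/3}$. Lemma S.5 provides a network with $k\asymp K$ and $\Delta\le C\log n\le\sqrt k$, and Corollary 1(i) applies. The inequality $\gamma>\beta/(2\beta+1)$ follows from $(2s+1)(2\beta+1)=2(2\beta s+\beta+s)+1$.

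(iii), *lower bound.* Put
$$K=s^2n^{1/(2\beta+1)}(\log n)^{-2\beta/(2\beta+1)}.\tag{S.8}$$
Then
$$\sqrt{K/n}=s\Big(\frac{s^2}{K\log n}\Big)^\beta=s(n\log n)^{-\beta/(2\beta+1)}.$$
If $k\le K$, apply Theorem 1(iii). If $k\le2s$, the same part gives $R\ge c$, because $s\ge\log n$. In all other cases, Theorem 1(i) gives $R\ge c\sqrt{K/n}$.

(ii) The lower bound has just been proved. In the stated range of $s$, the value (S.8) satisfies $n^{1/(2\beta+1)}\le K\le n^{1-2b}$. Lemma S.5 gives a network with $k\asymp K$, $s\le\sqrt k$ and $\Delta\le kn^{-b'}$, for some $b'>0$ depending only on $b$ and $\beta$. Corollary 1(ii) gives the upper bound, with a monotone mapping.

(iii), *upper bound.* Let $c_3$ be a small constant. If $s\ge c_3n^{\beta/(2\beta+1)}$, use the estimator zero on the complete network, comparing $0$ with $s$ treated neighbors.

Otherwise, apply Lemma S.5 with $K=s^2n^{1/(2\beta+1)}\le c_3^2n$. For small $c_3$ and large $n$, the network has $s\le\sqrt k$ and $\Delta\le k/2$, so $\Omega\le Ck$. Take $h=C_0s^2/k\asymp n^{-1/(2\beta+1)}$. Then $nh\ge s^2$, $\Lambda=1$, $Q\le C$ and $e^{-cnh/s^2}\le Ck/n$. Theorem 2 bounds the mean squared error by $Cs^2n^{-2\beta/(2\beta+1)}$. ∎

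## S.5 Partial Interference — Theorem 4

**Lower bounds.** Take $f=f_0$. Let $\epsilon_{i1}$ be a single $\mathcal N(0,\sigma^2)$ shock shared within each cluster and independent across clusters. This satisfies Assumption 3, since $o_{il}=k+1$ within a cluster. Let all other potential outcomes be independent noise.

Apply Lemma S.1 to the set of points in $\mathbb R^{k+1}$ with at least $s$ zero coordinates. The resulting $\psi$ equals one on the boundary and is symmetric in all $k+1$ scores. It vanishes unless at least $s$ scores lie in $[-h,h]$.

Compare $m_1=0$ with $m_1=ch^\beta\psi$. Under either model, all units in a cluster with effective treatment $(d,g_1)$ have the same outcome. Each cluster thus supplies at most one informative Gaussian observation, and only if it contains such a unit and $\psi>0$.

The probability of this event is at most $C_s\,\omega^{-1}\min\{1,(kh)^s\}$. In case (i) this holds with $\omega=1$, by a union bound over sets of $s$ scores. In case (ii) it holds with $\omega=\sqrt k$, because the cluster must also contain exactly $d+t+s$ treated units. That requirement has probability at most $Ck^{-1/2}$, even given any $s$ of the scores.

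The KL divergence is therefore at most $C_sc^2h^{2\beta}\,n(k\omega)^{-1}\min\{1,(kh)^s\}$. Choose $c$ small and
$$h=\min\Big\{1,\ \max\big\{(nk^{s-1}/\omega)^{-1/(2\beta+s)},\ (k\omega/n)^{1/(2\beta)}\big\}\Big\}.$$
The two-point bound gives
$$R\ge c_s\min\Big\{1,\ (nk^{s-1}/\omega)^{-\beta/(2\beta+s)}+\sqrt{k\omega/n}\Big\}.$$
For $\omega=\sqrt k$, this is the lower bound in (ii). For $\omega=1$, the first summand is nonincreasing in $k$ and the second is increasing. Both equal $n^{-\beta/(2\beta+1)}$ at $k=n^{1/(2\beta+1)}$, which proves (i).

**Upper bound in (ii).** Here $\Delta=k+1$ and $\Omega\asymp k^{3/2}$. Take $h=(nk^{s-3/2})^{-1/(2\beta+s)}$, for which $h\le1$ and $nh$ is at least a positive power of $n$. Theorem 2 bounds the mean squared error by $C_s(h^{2\beta}+k^{3/2}/n)$, and truncation bounds it by a constant. ∎
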